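# Unbiased and Differentiable Particle Likelihoods with Stable Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters estimate the likelihood of a state-space model without bias, using only a simulator of the dynamics. Resampling, however, makes the estimate discontinuous in the parameter. Existing differentiable replacements are biased or need transition densities. We show that, for dynamics that forget their initial state geometrically, neither concession is necessary. For $T$ observations and expected cost $O(NT)$, we construct a positive and exactly unbiased likelihood estimator that is continuously differentiable in the parameter. When the simulator is smooth in its noise, the estimator is also differentiable in its random inputs. Its logarithm and the gradient of its logarithm both have root mean squared error $O(\sqrt{T/N}+T/N)$, with no explicit dependence on the dimension. We also prove that no differentiable resampling scheme with equal output weights has a dimension-free rate better than $N^{-1/3}$, even for $T=2$.

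## 1 INTRODUCTION

Particle filters are a standard tool for learning sequential latent variable models. With $N$ particles and $T$ observations, the bootstrap filter costs $O(NT)$ simulator calls and estimates the likelihood without bias (Del Moral, 2004). For stable models its relative variance is at most $e^{CT/N}-1$ (Cérou et al., 2011). Resampling is what makes this possible, since the variance of plain importance sampling typically grows exponentially in $T$.

Resampling also makes the estimate jump when the parameter changes, even if all random numbers are held fixed. This is a long-standing obstacle to simulated maximum likelihood (Malik and Pitt, 2011; Kantas et al., 2015) and to end-to-end training (Corenflos et al., 2021). It also keeps the bootstrap filter out of pseudo-marginal Hamiltonian Monte Carlo, which needs an unbiased estimator that is differentiable in both the parameter and the random inputs (Alenlöv et al., 2021).

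We ask whether an estimator built from a simulator can keep the cost, unbiasedness and variance of the bootstrap filter, and also be a differentiable function whose gradient stays accurate over long horizons. To our knowledge this has remained open, even for contractive models. Our contributions are the following:

- We prove that equal-weight differentiable resampling cannot estimate the likelihood and its derivative at a dimension-free rate better than $N^{-1/3}$.
- For models with bounded log-potentials and geometric forgetting, we construct an estimator with all the properties above.
- We show that its gradient estimates the score with error $O(\sqrt{T/N}+T/N)$. The bound holds for $N$ much smaller than $T$, and also under the stationary law of pseudo-marginal algorithms.
- We deduce that order $\sqrt T$ samples per time step keep the acceptance probability of correlated pseudo-marginal moves close to that of the exact algorithm, in any state dimension.

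## 2 RELATED WORK

### 2.1 Differentiable Resampling

Malik and Pitt (2011) obtain a continuous likelihood estimate for scalar states by sorting and interpolating. In higher dimensions, Corenflos et al. (2021) use an entropy-regularized version of the ensemble transform of Reich (2013). Their estimator is differentiable and biased, and it costs order $N^2$ per step. They prove consistency under compactness, contraction and Lipschitz conditions. Learned resamplers (Zhu et al., 2020) and diffusion-based resamplers (Andersson and Zhao, 2025) have also been proposed. We know of no error rate for the likelihood gradients of these methods.

When the transition density is tractable, unbiased differentiable estimators exist at quadratic cost (Aitchison, 2019; Lai et al., 2022). We do not assume that a transition density exists.

### 2.2 Score Estimation

One can estimate the score while leaving the likelihood estimate discontinuous (Poyiadjis et al., 2011; Ścibior and Wood, 2021; Arya et al., 2022). The basic path-space estimator has variance at least quadratic in $T$. Backward sampling reduces this to linear growth, using transition densities (Olsson and Westerborn, 2017) or couplings (Dau and Chopin, 2023). These estimates are not gradients of a continuous likelihood surface.

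Freezing the ancestors at a reference parameter does give a smooth surface (Hürzeler and Künsch, 2001). Its variance deteriorates quickly away from the reference, and it is discontinuous in the random inputs.

### 2.3 Regeneration

Our decomposition of the likelihood adapts the regeneration construction for chains with long memory (Lalley, 1986; Comets et al., 2002). We evaluate expensive terms only with small probability, as in randomized debiasing (McLeish, 2011; Rhee and Glynn, 2015).

## 3 DIFFERENTIABLE LIKELIHOOD ESTIMATION

### 3.1 Model and Assumption

Let $\Theta\subset\mathbb R^p$ be open and convex. Let $\xi_1,\dots,\xi_T$ be independent standard Gaussian vectors, and set

$$X_0=x_0,\qquad X_t=F_t(\theta,X_{t-1},\xi_t),\qquad L(\theta)=\mathbb E\prod_{t=1}^T g_t(\theta,X_t).$$

Here the potential $g_t>0$ is the density of the $t$-th observation, which is held fixed. An evaluation of $F_t$ or $g_t$ has unit cost.

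For $0\le a<t$, let $X_t^a$ be the state obtained by restarting from $x_0$ at time $a$ and using the same noise $\xi_{a+1},\dots,\xi_t$. Write $\ell_t^a=\log g_t(\theta,X_t^a)$.

**Assumption 1.** The functions $\ell_t^a$ are continuously differentiable in $\theta$. There are $A\ge1$ and $\rho\in(0,1)$ such that

$$\|\ell_t^a\|_{C^1}\le A,\qquad \|\ell_t^{a-1}-\ell_t^a\|_{C^1}\le A\rho^{t-a}\quad(a\ge 1),$$

where $\|f\|_{C^1}=\sup_{\theta,\xi}(|f|+|\nabla f|)$ and $\nabla=\nabla_\theta$. We say that the assumption holds *jointly* if it holds with differentiability and gradients taken in $(\theta,\xi)$.

**Example 1.** Suppose that the following hold uniformly in $t$:

- $F_t$ and $\log g_t$ have bounded first and second derivatives, and $\|\partial_xF_t\|\le\rho_0<1$.
- $\log g_t$ and $|F_t(\theta,x,\xi)-F_t(\theta,x',\xi)|$ are bounded.

Then Assumption 1 holds jointly. This includes $X_t=f_\theta(X_{t-1})+\Sigma\xi_t$ for a smooth bounded contraction $f_\theta$ and a possibly singular matrix $\Sigma$.

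Throughout, $C$, $c$ and $N_0$ denote positive constants that depend only on $(A,\rho)$, and $C_q$ may also depend on $q$. Proofs are collected in Appendix A.

### 3.2 Equal-Weight Resampling

The resamplers in Sec. 2.1 replace a weighted cloud by $N$ equally weighted points that move continuously with $\theta$. This format already limits the accuracy.

Let $N\ge2$, $d=\lceil\log_2N\rceil$ and $\Theta=(-\frac12,\frac12)$. Let $X_1$ be uniform on $\{-2,2\}^d$, let $X_2=X_1$, and let $g_1(\theta,x)=1+\theta\sin(\pi x_1/4)$. Let $\mathcal G$ be the class of smooth functions $g_2:\mathbb R^d\to[1,3]$ with $|\nabla g_2|\le4$.

These models satisfy Assumption 1 with absolute constants. The first observation has likelihood one, and we grant the filter this exact value.

**Theorem 1 (Equal-Weight Barrier).** *Let $y_1(\theta),\dots,y_N(\theta)$ be random points of $\mathbb R^d$, chosen without knowledge of $g_2$ and almost surely differentiable at a given $\theta$. Let $\widetilde L=N^{-1}\sum_i g_2(y_i)$. Then, at that $\theta$,*

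$$\sup_{g_2\in\mathcal G}\Big(\mathbb E\big[(\widetilde L-L)^2+(\widetilde L'-L')^2\big]\Big)^{1/2}\ge\frac{1}{8N^{1/3}}.$$

To shift mass, an equal-weight scheme must keep some particles in transit between modes. Many particles in transit cause bias, while few make the derivative noisy. Since $d=O(\log N)$, the theorem also excludes bounds of the form $\mathrm{poly}(d)\,N^{-1/2}$.

## 4 A DIFFERENTIABLE RENEWAL ESTIMATOR

We first write $L$ as a polynomial in expectations over time intervals, in which long intervals contribute little. We then estimate each expectation by small particle filters whose discontinuities have been removed.

### 4.1 Renewal Representation

An *interval* is a nonempty set of integers $I=(a,b]\subset(0,T]$. A *partition* always means a partition into intervals. For nonnegative weights $w=(w_J)$ indexed by intervals, define

$$\mathcal Z_I(w)=\sum_{\text{partitions }\Pi\text{ of }I}\ \prod_{J\in\Pi}w_J,\qquad \mathcal Z_\emptyset=1.$$

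Let $\mathcal P_I(w)$ be the part of the expansion of $\mathcal Z_I(w)^2$ that comes from pairs of partitions with no common endpoint other than $a$ and $b$.

Put $\epsilon_j=A\rho^j/(1-\rho)$, and define

$$\gamma_t^a=\exp(\ell_t^a-\epsilon_{t-a}),\qquad G_{(a,b]}=\prod_{t=a+1}^b\gamma_t^a,\qquad Z_I=\mathbb E\,G_I .$$

Then $L=e^{\epsilon_1+\dots+\epsilon_T}Z_{(0,T]}$. Finally, define recursively

$$H_{(a,b]}=G_{(a,b]}-\sum_{a<r<b}H_{(a,r]}\,G_{(r,b]},\qquad h_I=\mathbb E\,H_I. \tag{1}$$

Given the noise in $I$, one can compute $H_I$ at cost $O(|I|^2)$.

**Lemma 2 (Renewal Identity).** *We have $H_I\ge0$ and $Z_I=\mathcal Z_I(h)$. Moreover, for $a<r<b$ and $B=\exp(2\sum_{j\ge1}\epsilon_j)$,*

$$Z_{(a,r]}Z_{(r,b]}\le Z_{(a,b]}\le B\,Z_{(a,r]}Z_{(r,b]}. \tag{2}$$

**Lemma 3 (Exponential Decay).** *For every interval $I$,*

$$H_I+|\nabla H_I|\le Ce^{-c|I|}G_I,\qquad \mathcal P_I(h)\le Ce^{-c|I|}Z_I^2 .$$

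### 4.2 Gated Particle Filters

Suppose an ancestor is drawn from probabilities $p_1,\dots,p_k$ by inverting a uniform variable $U$. If the outcome is $i$, call

$$V=\frac{U-(p_1+\dots+p_{i-1})}{p_i} \tag{3}$$

the *position* of the draw. The position is uniform and independent of the outcome. The outcome changes only when $V$ reaches $0$ or $1$. Multiplying by a mean-one function of $V$ that vanishes near these points therefore removes the jump and keeps the expectation.

For each $k\ge1$, fix a smooth density $\psi_k$ on $\mathbb R$ with compact support in $(0,1)$, such that $\psi_k\le1+k^{-2}$ and $|\psi_k'|\le Ck^2$.

**Definition 1 (Gated Filter).** Let $I=(a,b]$ and $k=|I|$. If $k=1$, let $Y_I=H_I$, evaluated at fresh noise. If $k\ge2$, start with $k$ empty noise paths. For $t=a+1,\dots,b$:

1. Append fresh noise to each path.
2. Weight each path by $\gamma_t^a$, and record the mean weight.
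3. Draw $k$ paths independently by inversion, and record their positions.

Let $\widehat Z_I$ be the product of the mean weights, $\xi^*$ the first of the final paths, and $V_1,\dots,V_{k^2}$ the positions. With one more uniform variable $U_0$, set

$$Y_I=k^4\psi_1(k^4U_0)\cdot\widehat Z_I\,\frac{H_I(\xi^*)}{G_I(\xi^*)}\cdot\prod_{j=1}^{k^2}\psi_k(V_j).$$

We generate uniform variables by applying the normal distribution function to standard Gaussians. All random inputs then form one standard Gaussian vector $u$. For functions of $(\theta,u)$, the symbol $\nabla$ means $\nabla_\theta$, or $\nabla_{(\theta,u)}$ when Assumption 1 holds jointly.

**Lemma 4 (Gated Filter).** *The variable $Y_I$ is nonnegative and continuously differentiable in $\theta$, and in $(\theta,u)$ in the joint case. It satisfies $\mathbb EY_I=h_I$ and $\mathbb E\nabla_\theta Y_I=\nabla_\theta h_I$. For every $q\ge2$,*

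$$\big\|\,Y_I+|\nabla Y_I|\,\big\|_{L^q}\le C_q\,e^{-c|I|}Z_I .$$

The gates inflate derivatives by a polynomial in $|I|$, which the decay in Lemma 3 absorbs.

### 4.3 The Estimator

**Algorithm 1: Differentiable Likelihood Estimate**

*Input:* $\theta$, $N$, and constants $(A,\rho)$ for which Assumption 1 holds.

1. Independently for each interval $I$, let $\widehat h_I$ be the average of $N$ independent copies of $Y_I$. Copies with $U_0\ge|I|^{-4}$ are zero and are not run.
2. Set $S_0=1$ and $S_b=\sum_{a<b}S_a\widehat h_{(a,b]}$ for $b=1,\dots,T$.
3. Return $\widehat L(\theta,u)=e^{\epsilon_1+\dots+\epsilon_T}S_T$.

Let $\mathbb P$ be the law of $u$, and put $W=\widehat L/L$. Let $\widetilde{\mathbb P}_\theta$ have density $W(\theta,\cdot)$ with respect to $\mathbb P$. This is the stationary law of $u$ given $\theta$ in a pseudo-marginal algorithm.

**Theorem 5 (Unbiased Likelihood with Stable Gradients).** *Under Assumption 1, the following hold for all $T,N\ge1$ and $\theta\in\Theta$.*

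1. *Algorithm 1 has expected cost $O(NT)$.*
2. *For every $u$, $\widehat L$ is positive and continuously differentiable in $\theta$.*
3. *$\mathbb E\widehat L=L$ and $\mathrm{Var}(\widehat L/L)\le e^{CT/N}-1$.*
4. *If $N\ge N_0$, then under both $\mathbb P$ and $\widetilde{\mathbb P}_\theta$,*
$$\|\log\widehat L-\log L\|_{L^2}+\|\nabla_\theta\log\widehat L-\nabla_\theta\log L\|_{L^2}\le C\Big(\sqrt{\tfrac TN}+\tfrac TN\Big).$$
5. *If the assumption holds jointly, then $\widehat L$ is continuously differentiable in $(\theta,u)$. For $N\ge N_0$ and under both laws, $\|\nabla_u\log\widehat L\|_{L^2}\le C\sqrt{T/N}$.*

The threshold $N_0$ does not depend on $T$. The two terms in part 4 have the orders of the standard deviation and the bias of the bootstrap filter's log-likelihood estimate (Bérard et al., 2014). Here they also bound the error of the gradient.

As an application, consider the correlated pseudo-marginal move of Deligiannidis et al. (2018). It proposes $\theta'$ together with $u'=u\cos\sigma+\zeta\sin\sigma$, where $\zeta$ is fresh Gaussian noise and $\sigma\ge0$. If $R$ is the exact Metropolis–Hastings ratio, the move is accepted with probability $\min\{1,R\,W(\theta',u')/W(\theta,u)\}$.

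**Corollary 6 (Correlated Moves).** *Suppose that Assumption 1 holds jointly, $N\ge N_0$ and $u\sim\widetilde{\mathbb P}_\theta$. For fixed $\theta$ and $\theta'$, the mean acceptance probability is at least*

$$\min\{1,R\}\Big[1-C\sigma\sqrt{\tfrac TN}-C|\theta'-\theta|\Big(\sqrt{\tfrac TN}+\tfrac TN\Big)\Big].$$

Take $N=K\sqrt T\le T$, $|\theta'-\theta|\le T^{-1/2}$ and $\sigma=K^{-1}\sqrt{N/T}$. The bracket is then $1-O(1/K)$. Deligiannidis et al. identify this scaling for independent latent variables. For state-space models they use Hilbert sorting, and their proposed scaling worsens with the state dimension. Corollary 6 concerns acceptance probabilities only, and does not assert a mixing time.

## 5 CONCLUSION

For models with geometric forgetting, a likelihood estimator built from a simulator can be unbiased and differentiable, with linear cost and stable gradients. Equal-weight resampling cannot match its rate uniformly in the dimension. Our construction requires bounded log-potentials and known forgetting constants. The constants in the bounds are large and have not been optimized. Reducing them, and allowing dynamics that contract only on average, are natural next steps.

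## References

- Aitchison, L. (2019). Tensor Monte Carlo: particle methods for the GPU era. *NeurIPS*.
- Alenlöv, J., Doucet, A., and Lindsten, F. (2021). Pseudo-marginal Hamiltonian Monte Carlo. *JMLR*.
- Andersson, J. R. and Zhao, Z. (2025). Diffusion differentiable resampling. arXiv:2512.10401.
- Arya, G., Schauer, M., Schäfer, F., and Rackauckas, C. (2022). Automatic differentiation of programs with discrete randomness. *NeurIPS*.
- Bérard, J., Del Moral, P., and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.*
- Cérou, F., Del Moral, P., and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*
- Comets, F., Fernández, R., and Ferrari, P. A. (2002). Processes with long memory: regenerative construction and perfect simulation. *Ann. Appl. Probab.*
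- Corenflos, A., Thornton, J., Deligiannidis, G., and Doucet, A. (2021). Differentiable particle filtering via entropy-regularized optimal transport. *ICML*.
- Dau, H.-D. and Chopin, N. (2023). On backward smoothing algorithms. *Ann. Statist.*
- Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.
- Deligiannidis, G., Doucet, A., and Pitt, M. K. (2018). The correlated pseudomarginal method. *JRSS B*.
- Hürzeler, M. and Künsch, H. R. (2001). Approximating and maximising the likelihood for a general state-space model. In *Sequential Monte Carlo Methods in Practice*.
- Kantas, N., Doucet, A., Singh, S. S., Maciejowski, J., and Chopin, N. (2015). On particle methods for parameter estimation in state-space models. *Statist. Sci.*
- Lai, J., Domke, J., and Sheldon, D. (2022). Variational marginal particle filters. *AISTATS*.
- Lalley, S. P. (1986). Regenerative representation for one-dimensional Gibbs states. *Ann. Probab.*
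- Malik, S. and Pitt, M. K. (2011). Particle filters for continuous likelihood evaluation and maximisation. *J. Econometrics*.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*
- Olsson, J. and Westerborn, J. (2017). Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli*.
- Poyiadjis, G., Doucet, A., and Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*.
- Reich, S. (2013). A nonparametric ensemble transform method for Bayesian inference. *SIAM J. Sci. Comput.*
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- Ścibior, A. and Wood, F. (2021). Differentiable particle filtering without modifying the forward pass. arXiv:2106.10314.
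- Zhu, M., Murphy, K., and Jonschkowski, R. (2020). Towards differentiable resampling. arXiv:2004.11938.

## A PROOFS

### A.1 Proofs for Sec. 3

**Proof of Example 1.** We may take $\rho_0>0$. Bounded oscillation at time $a+1$ and contraction afterwards give $|X_t^{a-1}-X_t^a|\le C\rho_0^{t-a}$ for $t>a$. By the chain rule and contraction, the Jacobians of both states in $(\theta,\xi)$ are bounded.

The norm $e_t$ of the difference of these Jacobians satisfies $e_{a+1}\le C$ and $e_t\le\rho_0e_{t-1}+C\rho_0^{t-a}$. Hence $e_t\le C(t-a)\rho_0^{t-a}$. Composing with $\log g_t$ proves the claim for any $\rho\in(\rho_0,1)$. In this proof, $C$ depends on the bounds in the example. ∎

**Proof of Theorem 1.** Let $\delta$ be the supremum in the statement. We may assume $\delta\le1/8$. The cube has $M=2^d\ge N$ vertices. The filtering law gives vertex $v$ the mass $p_v=(1+\theta\,\mathrm{sign}(v_1))/M$, and $L=\sum_vp_vg_2(v)$.

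Choose a smooth $\chi:\mathbb R^d\to[0,1]$ with $|\nabla\chi|\le2$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Put $\mu_v=N^{-1}\sum_i\chi(y_i-v)$. For any signs $s_v$, the function $g_2=2+\sum_vs_v\chi(\cdot-v)$ lies in $\mathcal G$ and gives

$$\widetilde L'-L'=\sum_vs_v(\mu_v'-p_v').$$

Averaging over independent random signs gives $\mathbb E\sum_v(\mu_v'-p_v')^2\le\delta^2$. Together with $\sum_v(p'_v)^2=1/M$, this proves the first inequality below. The choice $s_v=\mathrm{sign}(v_1)$, for which $\sum_vs_vp_v'=1$, proves the second:

$$\mathbb E\sum_v(\mu_v')^2\le2\delta^2+\frac2N,\qquad \mathbb E\sum_v|\mu_v'|\ge1-\delta.$$

Let $\eta$ be the fraction of particles at distance at least $1$ from every vertex. The function $g_2=2-\sum_v\chi(2(\cdot-v))$ lies in $\mathcal G$ and gives $\widetilde L-L\ge\eta$. Hence $\mathbb E\eta\le\delta$.

If $\mu_v'\ne0$, then some particle satisfies $1<|y_i-v|<2$. So at most $N\eta$ of the $\mu_v'$ are nonzero. Two applications of Cauchy–Schwarz give

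$$(1-\delta)^2\le N\,\mathbb E\eta\cdot\mathbb E\sum_v(\mu'_v)^2\le2N\delta^3+2\delta.$$

Since $\delta\le1/8$, this forces $\delta^3\ge1/(4N)$. ∎

### A.2 Proofs for Sec. 4.1

**Proof of Lemma 2.** Since $\epsilon_j-\epsilon_{j+1}=A\rho^j$, Assumption 1 gives

$$0\le\log\frac{\gamma_t^{s-1}}{\gamma_t^{s}}\le2A\rho^{t-s},\qquad \Big|\nabla\log\frac{\gamma_t^{s-1}}{\gamma_t^{s}}\Big|\le A\rho^{t-s}. \tag{4}$$

Summing the first bound yields

$$e^{-2\epsilon_{t-s}}\le\gamma_t^s/\gamma_t^a\le1\qquad(a\le s<t). \tag{5}$$

Thus $G_{(a,b]}$ lies between $G_{(a,r]}G_{(r,b]}$ and $B$ times this product. The two factors are independent, which proves (2).

Set $\gamma_t^t=0$ and $\Delta_{t,j}=\gamma_t^{t-j}-\gamma_t^{t-j+1}\ge0$. This quantity depends only on the noise in $(t-j,t]$. For $I=(a,b]$,

$$G_I=\sum_{(j_t)}\ \prod_{t\in I}\Delta_{t,j_t},\qquad 1\le j_t\le t-a. \tag{6}$$

Call $r\in(a,b)$ a *cut* of the sequence $(j_t)$ if $j_t\le t-r$ for all $t\in(r,b]$. Classifying sequences by their first cut shows that the sum over sequences without a cut satisfies recursion (1). This sum is therefore $H_I$, and $H_I\ge0$.

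Classifying sequences by their full set of cuts gives $G_I=\mathcal Z_I(H)$. Since $H_J$ depends only on the noise in $J$, taking expectations gives $Z_I=\mathcal Z_I(h)$. ∎

**Proof of Lemma 3.** We start with a general fact. Let $(j_t)$ be independent positive integers with $\Pr(j_t\le j)\ge e^{-4\epsilon_j}$ for all $j$. Then

$$\Pr(\text{none of }n\text{ given consecutive integers is a cut})\le Ce^{-cn}. \tag{7}$$

By stochastic domination, it suffices to treat an infinite i.i.d. sequence for which equality holds in the hypothesis. Start at the first candidate $r$, and let $\tau=\inf\{i\ge1:j_{r+i}>i\}$. If $\tau=\infty$, then $r$ is a cut. Otherwise, try again from $r+\tau$, beyond which the variables are still unexamined.

We have $\Pr(\tau=\infty)=B^{-2}>0$ and $\Pr(\tau=i)\le4\epsilon_i$. Hence $\beta=\mathbb E[e^{c\tau};\tau<\infty]<1$ for small $c$. If no candidate is a cut, then for some $m$ the first $m$ attempts fail and have total length at least $n$. Markov's inequality bounds this probability by $e^{-cn}\sum_m\beta^m$, proving (7).

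Now fix the noise and divide (6) by $G_I$. This defines a law under which the $j_t$ are independent. By (5), $\Pr(j_t\le j)\ge e^{-2\epsilon_j}$. The probability of no cut is $H_I/G_I$, so (7) bounds $H_I$.

Next take two independent noise sequences, each with its own sequence $(j_t)$. Their common cuts are the cuts of $\max(j_t,j'_t)$, to which (7) applies conditionally on the noise. Multiplying by the two values of $G_I$ and taking expectations bounds $\mathcal P_I(h)$.

For the gradient, (4), (5) and $|\nabla\log\gamma_t^s|\le A$ give $|\nabla\Delta_{t,j}|\le C\rho^j\gamma_t^a$. Therefore

$$\frac{|\nabla H_I|}{G_I}\le C\sum_{t\in I}\sum_{j=1}^{t-a}\rho^j\Pr(\text{no cut when }j_t\text{ is set to }j).$$

Let $k=|I|$. Terms with $j>k/2$ contribute at most $Ck\rho^{k/2}$. If $j\le k/2$, the value $j_t=j$ excludes only the candidates in $(t-j,t)$. A run of at least $k/4$ candidates is unaffected, and (7) applies to it with $j_t$ replaced by $1$. Summing and decreasing $c$ completes the proof. ∎

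### A.3 Proof for Sec. 4.2

**Proof of Lemma 4.** The case $k=1$ is immediate, so let $k\ge2$.

*Differentiability.* Prescribe the outcomes $\alpha$ of all $k^2$ draws. The paths are then fixed subvectors of $u$. The weights and the positions (3), now allowed to take any real value, are continuously differentiable. Let $Y_{I,\alpha}$ be the resulting expression in Definition 1.

This expression vanishes locally unless every position lies in the support of $\psi_k$. In that case $\alpha$ is the array actually drawn. Thus $Y_I=\sum_\alpha Y_{I,\alpha}$ is a finite sum of continuously differentiable functions, and only the actual array contributes to its gradient.

*Pointwise bound.* Each normalized weight satisfies $p_i\ge c/k$ and $|\nabla\log p_i|\le2A$. By (3), $|\nabla V_j|\le Ck$. The product of the gates is therefore at most $e$, and its gradient has norm at most $Ck^5$.

The factor involving $U_0$ and its gradient are at most $Ck^8$. Also, $|\nabla\log\widehat Z_I|$ and $|\nabla\log G_I|$ are at most $Ak$. Lemma 3 now gives, after decreasing $c$,

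$$Y_I+|\nabla Y_I|\le Ce^{-ck}\widehat Z_I. \tag{8}$$

*Expectation.* Given the past, each position is uniform and independent of its outcome. Later steps do not use it. So for fixed $\theta$, the positions are i.i.d. uniform and independent of the particle system. The gates and the factor involving $U_0$ thus integrate to one.

The unbiasedness of particle filters (Del Moral, 2004) states that $\mathbb E[\widehat Z_If(\xi^*)]=\mathbb E[G_If]$ for bounded $f$. Taking $f=H_I/G_I$ gives $\mathbb EY_I=h_I$. Since $\widehat Z_I\le e^{Ak}$, (8) permits differentiation under the expectation.

*Moments.* For $t\in I$, let

$$\phi_t=\mathbb E\Big[\prod_{r=t}^b\gamma_r^a\ \Big|\ \xi_{a+1},\dots,\xi_t\Big].$$

By (5), $\phi_t$ is within constant factors of $Z_{(t,b]}$, with $Z_\emptyset=1$. Let $M_t$ be the product of the mean weights before time $t$, multiplied by the average of $\phi_t$ over the $k$ paths just extended to time $t$. Set $M_a=Z_I$, and note that $M_b=\widehat Z_I$.

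Given the weighted paths up to time $t-1$, the new paths are i.i.d. The ratio $M_t/M_{t-1}$ is their average of $\phi_t$ divided by its conditional mean. It is thus an average of $k$ conditionally independent mean-one variables in $[0,C]$. By $x^q\le e^{q(x-1)}$ and Hoeffding's lemma, its conditional $q$-th moment is at most $e^{Cq^2/k}$.

Hence $\mathbb E(\widehat Z_I/Z_I)^q\le e^{Cq^2}$, and (8) finishes the proof. ∎

### A.4 Proofs for Sec. 4.3

Fix $\theta$. Put $D_I=\widehat h_I-h_I$ and $h^s=h+sD$ for $s\in[0,1]$. The weights $h^s_I$ are independent and nonnegative, with means $h_I$. For singletons they are at least $\kappa=e^{-A-\epsilon_1}$. Fix $\lambda>0$ such that Lemmas 3 and 4 hold with $c=\lambda$.

For independent centered Euclidean vectors $Q_j$ and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_j Q_j\|_{L^q}^2\le C_q\sum_j\|Q_j\|_{L^q}^2$, in any dimension. With Lemma 4, it yields

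$$\|D_I\|_{L^q(\mathbb P)}+\|\nabla D_I\|_{L^q(\mathbb P)}\le C_q\,e^{-\lambda|I|}Z_I/\sqrt N. \tag{9}$$

For the $u$-component of the gradient, we use instead that the $N$ copies depend on disjoint coordinates, so their gradients are orthogonal.

**Lemma A.1 (Second Moment).** *Let $w_J\ge0$ be independent, with means $h_J$ and variances $v_J$. Then*

$$\mathbb E\,\mathcal P_I(w)=\mathcal P_I(h)+v_I,\qquad \mathbb E\,\mathcal Z_I(w)^2\le Z_I^2\prod_{J\subset I}\Big(1+\frac{v_J}{Z_J^2}\Big).$$

*Proof.* Two partitions counted by $\mathcal P_I$ share no interval unless both equal $\{I\}$. This proves the identity.

Splitting a pair of partitions at its common endpoints gives $\mathcal Z_I(w)^2=\mathcal Z_I(\mathcal P(w))$. By independence, $\mathbb E\mathcal Z_I(w)^2=\mathcal Z_I(\mathcal P(h)+v)$.

Expand this expression according to the family $\mathcal F$ of disjoint intervals at which $v$ is selected. Each remaining maximal interval $K$ contributes $Z_K^2$. By the first inequality in (2), the term indexed by $\mathcal F$ is at most $Z_I^2\prod_{J\in\mathcal F}v_J/Z_J^2$. Summing over $\mathcal F$ proves the inequality. ∎

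In particular, (9) gives

$$\mathbb E\,\mathcal Z_I(h^s)^2\le e^{C|I|/N}Z_I^2. \tag{10}$$

Let $\|\cdot\|_*$ denote the larger of the $L^{14}$ norms under $\mathbb P$ and $\widetilde{\mathbb P}_\theta$. Define

$$\omega_I(w)=\mathcal P_I(w)/\mathcal Z_I(w)^2\in[0,1].$$

**Lemma A.2 (Local Bounds).** *For $N\ge N_0$, $s\in[0,1]$ and $k=|I|$,*

$$\|D_I\|_*+\|\nabla D_I\|_*\le \frac{Ce^{-3\lambda k/4}Z_I}{\sqrt N},\qquad \|\nabla_\theta h^s_I\|_*\le Ce^{-3\lambda k/4}Z_I,$$

$$\Big\|\frac{Z_I}{\mathcal Z_I(h^s)}\Big\|_*\le Ce^{\lambda k/4},\qquad \|\omega_I(h^s)\|_*\le Ce^{-ck}.$$

*Proof.* We first work in $L^{28}(\mathbb P)$. There, (9) and Lemma 4 give the first two bounds with rate $\lambda$.

Choose an integer $m$ with $(2B)^{1/m}\le e^{\lambda/8}$. If $|J|\le m$, the partition into singletons shows that $Z_J/\mathcal Z_J(h^s)\le(e^A/\kappa)^m$. By (10) and Chebyshev's inequality, this ratio exceeds $3/2$ with probability at most $9(e^{Cm/N}-1)$. Its $L^{28}$ norm is therefore at most $2$ once $N\ge N_0$.

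Split $I$ into $n=\lceil k/m\rceil$ intervals $J$ of length at most $m$. We have $\mathcal Z_I(h^s)\ge\prod_J\mathcal Z_J(h^s)$, with independent factors. By (2), $Z_I\le B^n\prod_JZ_J$. Hence

$$\|Z_I/\mathcal Z_I(h^s)\|_{L^{28}(\mathbb P)}\le(2B)^n\le Ce^{\lambda k/8}.$$

Lemmas 3 and A.1, together with (9), give $\mathbb E\mathcal P_I(h^s)\le Ce^{-\lambda k}Z_I^2$. By Cauchy–Schwarz,

$$\mathbb E\,\omega_I^{28}\le\mathbb E\,\omega_I^{1/2}\le\big(\mathbb E\mathcal P_I(h^s)\big)^{1/2}\big(\mathbb E\mathcal Z_I(h^s)^{-2}\big)^{1/2}\le Ce^{-3\lambda k/8}.$$

It remains to change the measure. Each variable $f$ in the lemma depends only on the inputs of intervals contained in $I$. The conditional expectation of $W$ given these inputs is $\mathcal Z_{(0,T]}(w)/Z_{(0,T]}$, where $w_J=\widehat h_J$ for $J\subset I$ and $w_J=h_J$ otherwise. By Lemma A.1 and (9), its second moment is at most $e^{Ck/N}$. Cauchy–Schwarz then gives

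$$\|f\|_*\le e^{Ck/N}\|f\|_{L^{28}(\mathbb P)}.$$

Enlarging $N_0$ so that $C/N_0\le\lambda/200$ proves all four bounds. ∎

Let $\Psi(w)=\log\mathcal Z_{(0,T]}(w)$. For a list $S$ of intervals, let $\Psi_S$ be the partial derivative in the corresponding weights. A *gap* of $S$ is a maximal interval that meets no member of $S$ and has members on both sides.

**Lemma A.3 (Locality of Derivatives).** *Let $w\ge0$ have positive singleton weights, and let $S$ have one, two or three members. Then*

$$|\Psi_S(w)|\le3\,\pi_S(w)\Big/\prod_{I\in S}\mathcal Z_I(w).$$

*Here $\pi_S=1$ if $S$ has no gap. Otherwise $\pi_S=\sum_{a<r,\ b>r'}\omega_{(a,b]}$, where $(r,r']$ is a longest gap.*

*Proof.* Draw a partition of $(0,T]$ with probability proportional to its weight. If the members of $S$ are pairwise disjoint, let $m_S$ be the probability that all their endpoints are endpoints of the partition. Otherwise let $m_S=0$. Direct differentiation gives

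$$\frac{\partial_S\mathcal Z_{(0,T]}}{\mathcal Z_{(0,T]}}=\frac{m_S}{\prod_{I\in S}\mathcal Z_I}. \tag{11}$$

Thus, according to the size of $S$, the quantity $\Psi_S\prod_{I\in S}\mathcal Z_I$ equals $m_I$, or $m_{IJ}-m_Im_J$, or

$$(m_{IJK}-m_{IJ}m_K)-m_J(m_{IK}-m_Im_K)-m_I(m_{JK}-m_Jm_K).$$

Each difference lies in $[-1,1]$, which settles the case without a gap.

Suppose now that $(r,r']$ is a longest gap. For three members, label them so that the gap separates $K$ from $I$ and $J$. Each difference above is then either zero or the covariance of two events. One event concerns endpoints at most $r$, and the other concerns endpoints at least $r'$.

Draw two independent partitions. If they have a common endpoint in $[r,r']$, exchange their parts to the right of the first such endpoint. This map is an involution and preserves the joint law. It fixes the left events and exchanges the right events. Each covariance is therefore bounded in absolute value by the probability that no such endpoint exists.

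In that case the two partitions have consecutive common endpoints $a<r$ and $b>r'$. For given $a$ and $b$, this has probability

$$\frac{\mathcal Z_{(0,a]}^2\,\mathcal P_{(a,b]}\,\mathcal Z_{(b,T]}^2}{\mathcal Z_{(0,T]}^2}\le\omega_{(a,b]}.$$

Summing over $a$ and $b$ completes the proof. ∎

**Proof of Theorem 5.**

*Parts 1–3.* A copy of $Y_I$ with $|I|=k$ is run with probability $k^{-4}$, and it costs $O(k^2\log(k+1))$. For each $k$, the copies to run can be listed by drawing geometric waiting times, so the others need not be generated. The recursion for $S_b$ visits only intervals with a copy that was run. The expected cost is therefore

$$O\Big(NT\sum_kk^{-2}\log(k+1)\Big)=O(NT).$$

We have $S_T=\mathcal Z_{(0,T]}(\widehat h)\ge\kappa^T$. Differentiability, including that in part 5, follows from Lemma 4. Each monomial of $S_T$ has independent factors, so Lemmas 2 and 4 give $\mathbb E\widehat L=L$. The variance bound is (10).

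*Part 4.* By Taylor's formula,

$$\log W=\sum_I\Psi_I(h)D_I+\int_0^1(1-s)\sum_{I,J}\Psi_{IJ}(h^s)D_ID_J\,ds. \tag{12}$$

Let $\mathrm{gap}(S)$ be the length of a longest gap of $S$, or zero if there is none. Lemma A.2 gives $\|\pi_S(h^s)\|_*\le Ce^{-c\,\mathrm{gap}(S)}$. Summing over lists with at most three members,

$$\sum_S\exp\Big(-c\,\mathrm{gap}(S)-\frac\lambda2\sum_{I\in S}|I|\Big)\le CT. \tag{13}$$

Indeed, there are $T$ choices of the leftmost endpoint. Given that endpoint, the number of lists with $\mathrm{gap}(S)+\sum_{I\in S}|I|=n$ is polynomial in $n$.

Consider first the remainder in (12). Its integrand and the $\theta$-gradient of its integrand are sums of terms

$$\Psi_{IJ}D_ID_J,\qquad \Psi_{IJ}D_I\nabla_\theta D_J,\qquad \Psi_{IJK}D_ID_J\nabla_\theta h^s_K,$$

with the derivatives of $\Psi$ evaluated at $h^s$. By Lemma A.3, each term is bounded by a product of at most seven random factors. By Hölder's inequality and Lemma A.2, its $L^2$ norm under either law is at most $C/N$ times the corresponding summand of (13). So the remainder and its gradient have $L^2$ norm at most $CT/N$.

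For the linear part, set

$$Q_I=\big(\Psi_I(h)D_I,\ \nabla_\theta[\Psi_I(h)D_I]\big).$$

We have $\Psi_I(h)\le1/Z_I$ by (11). Lemmas A.2 and A.3 at $s=0$ give

$$|\nabla_\theta\Psi_I(h)|\le\sum_J|\Psi_{IJ}(h)|\,|\nabla_\theta h_J|\le C|I|/Z_I.$$

Hence $\|Q_I\|_*\le Ce^{-\lambda|I|/2}/\sqrt N$. The diagonal terms in $|\sum_IQ_I|^2$ therefore have total expectation at most $CT/N$ under either law. Under $\mathbb P$, the $Q_I$ are independent and centered, so the cross terms vanish.

Under $\widetilde{\mathbb P}_\theta$, fix $I\ne J$. The conditional expectation of $W$ given the inputs of $I$ and $J$ is affine in each of $D_I$ and $D_J$. By (11), the coefficient $\alpha_{IJ}$ of $D_ID_J$ lies in $[0,(Z_IZ_J)^{-1}]$. Since $Q_I$ and $Q_J$ are independent and centered under $\mathbb P$, only this term contributes:

$$\big|\mathbb E[W\langle Q_I,Q_J\rangle]\big|=\alpha_{IJ}\big|\langle\mathbb E[D_IQ_I],\mathbb E[D_JQ_J]\rangle\big|\le\frac{C}{N^2}e^{-\lambda(|I|+|J|)}.$$

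These terms sum to at most $CT^2/N^2$, which proves part 4.

*Part 5.* Different intervals use disjoint coordinates of $u$, so

$$|\nabla_u\log\widehat L|^2=\sum_I\Psi_I(\widehat h)^2|\nabla_uD_I|^2\le\sum_I\frac{|\nabla_uD_I|^2}{\mathcal Z_I(\widehat h)^2}.$$

By Lemma A.2, the expectation under either law is at most $CN^{-1}\sum_Ie^{-\lambda|I|}\le CT/N$. ∎

**Proof of Corollary 6.** Take $u\sim\mathbb P$, and write $W=W(\theta,u)$ and $W'=W(\theta',u')$. Both have mean one. The mean acceptance probability in the statement equals

$$\mathbb E\min\{W,RW'\}\ge\min\{1,R\}\Big(1-\tfrac12\mathbb E|W-W'|\Big)\ge\min\{1,R\}\Big(1-\|\sqrt W-\sqrt{W'}\|_{L^2}\Big).$$

For the gradient in either $\theta$ or $u$, we have $\mathbb E|\nabla\sqrt W|^2=\frac14\mathbb E[W|\nabla\log W|^2]$. This is controlled by the bounds of Theorem 5 under $\widetilde{\mathbb P}_\theta$.

First move $\theta$ to $\theta'$ along a segment. By part 4, this changes $\sqrt W$ in $L^2$ by at most $C|\theta'-\theta|(\sqrt{T/N}+T/N)$.

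Then move $u$ to $u'$ along $u_\tau=u\cos\tau+\zeta\sin\tau$ for $0\le\tau\le\sigma$. The position and velocity of this path are independent standard Gaussian vectors. By part 5, the change in $L^2$ is at most $C\sigma\sqrt{T/N}$. The triangle inequality completes the proof. ∎
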